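# A Short Proof of Schaback's Eigenvalue Bound for Radial Basis Function Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a conditionally positive definite radial function on $\mathbb{R}^d$ whose generalized Fourier transform is at least a positive multiple of $r^{-d-\beta}$ for $r>1$. A theorem of Schaback bounds the smallest eigenvalue of its interpolation matrices, on the space of admissible coefficients, from below by $cq^\beta$, where $q\le 1$ is the minimal distance between the data points. We derive this bound by Fourier inversion of the difference of two bump functions. The proof needs no positive definite auxiliary function, packing argument or Ingham inequality. It also dispenses with the assumption on low frequencies that is added in the original proof.

## §1. Introduction

This note gives a simpler proof of the main result of Schaback [9, Theorem 4], a stability bound for radial basis functions whose Fourier transforms have an algebraic lower bound at infinity. We keep the setting of that paper and write $\|\cdot\|$ for the Euclidean norm.

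**Definition 1.** *For distinct points $x_1,\ldots,x_N\in\mathbb{R}^d$ and an integer $m\ge0$, let $V$ consist of all $\alpha\in\mathbb{R}^N$ with $\sum_j\alpha_jp(x_j)=0$ for every polynomial $p$ of degree less than $m$. A function $\phi:[0,\infty)\to\mathbb{R}$ is conditionally positive definite of order $m$ on $\mathbb{R}^d$ if, for every choice of the points, the matrix*

$$A=\big(\phi(\|x_j-x_k\|)\big)_{1\le j,k\le N} \tag{1}$$

*satisfies $\alpha^TA\alpha>0$ for all nonzero $\alpha\in V$.*

Our Fourier transform is $\widehat g(\omega)=\int g(x)e^{-i\omega^Tx}dx$. We say that $\phi$ has the *generalized Fourier transform* $\widehat\phi$ if $\Phi:=\phi(\|\cdot\|)$ is continuous and of at most polynomial growth, and its distributional transform agrees on $\mathbb{R}^d\setminus\{0\}$ with the locally integrable function $\widehat\phi(\|\cdot\|)$. Up to normalization, the usual definition [10, Chapter 8] implies this one. The hypothesis of Schaback's theorem is

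$$\widehat\phi(r)\ge c_\infty r^{-d-\beta}\qquad\text{for all } r>1, \tag{2}$$

with a constant $c_\infty>0$. It holds, for instance, for the powers $(-1)^{\lceil\beta/2\rceil}r^\beta$ with $0<\beta\notin2\mathbb{N}$, and for the thin-plate splines $(-1)^{k+1}r^{2k}\log r$ with $\beta=2k$. It fails for Gaussians and multiquadrics, which are not treated here.

## §2. Stability

An interpolant to data $f\in\mathbb{R}^N$ is the sum of $\sum_j\alpha_j\Phi(\cdot-x_j)$, with $\alpha\in V$, and a polynomial of degree less than $m$. If a change $\Delta f$ of the data causes a change $\Delta\alpha\in V$ of the coefficients, then $(\Delta\alpha)^TA\,\Delta\alpha=(\Delta\alpha)^T\Delta f$. Hence $\|\Delta\alpha\|\le\|\Delta f\|/\lambda$, where

$$\lambda:=\inf\{\alpha^TA\alpha\;:\;\alpha\in V,\ \|\alpha\|=1\}$$

is the smallest eigenvalue of the quadratic form of $A$ on $V$. The task is to bound $\lambda$ from below, independently of $N\ge2$, in terms of

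$$q:=\min_{j\ne k}\|x_j-x_k\|.$$

## §3. The Quadratic Form

Fourier proofs of such bounds express $\alpha^TA\alpha$ through the exponential sum

$$S(\omega):=\sum_{j=1}^N\alpha_je^{i\omega^Tx_j}.$$

We need only a weak form of this standard representation (see [3] and [10, Chapter 8]). For completeness we recall how it follows from Bochner's theorem: if $F$ is real, even and continuous, and all matrices $(F(y_l-y_n))_{l,n}$ are positive semidefinite, then $\widehat F$ is a nonnegative measure of total mass $(2\pi)^dF(0)$.

**Lemma 2.** *If $\phi$ is conditionally positive definite of order $m$ and has a generalized Fourier transform $\widehat\phi$, then*

$$\int_{\|\omega\|>1}\widehat\phi(\|\omega\|)\,|S(\omega)|^2d\omega\le(2\pi)^d\,\alpha^TA\alpha\qquad\text{for all }\alpha\in V. \tag{3}$$

**Proof:** The function $F(x):=\sum_{j,k}\alpha_j\alpha_k\Phi(x+x_j-x_k)$ is real, even and continuous. For real $\gamma_l$, the sum $\sum_{l,n}\gamma_l\gamma_nF(y_l-y_n)$ is the quadratic form of $\Phi$ with weights $\gamma_l\alpha_j$ at the points $y_l+x_j$, where weights at coinciding points are added. These weights annihilate the polynomials of degree less than $m$, so the sum is nonnegative. Thus $\widehat F=|S|^2\widehat\Phi$ is a nonnegative measure of mass $(2\pi)^d\alpha^TA\alpha$. The left side of (3) is its mass outside the unit ball. □

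## §4. Lower Bounds for Eigenvalues

Bounds for $\lambda$ in terms of $q$ go back to Ball, Narcowich, Sivakumar and Ward; see [1][7], and [2] for improved constants. The textbook proof [8][10, Theorem 12.3] compares $\phi$ with a band-limited function, and then controls the off-diagonal entries by counting points in shells.

Two shorter proofs use instead an auxiliary function of small support, whose matrix is diagonal.

- Schaback [9] subtracts from $\phi$ a scaled Wendland function, whose transform is positive everywhere. To keep the difference conditionally positive semidefinite, he supplements (2) by the assumption $\widehat\phi(r)\ge c_0>0$ for $r\le1$.
- Wenzel and Iske [11, Theorem 4] deduce the bound for integrable positive definite kernels in a few lines from a multivariate version of Ingham's inequality [4]. The work then lies in that inequality, which is proved with an auxiliary function whose transform is nonpositive outside a ball. Such a function is obtained by applying a differential operator to the convolution square of a Dirichlet eigenfunction, or of a substitute for it; see [5, Lemma 2.2] and [6, Lemma 2.1].

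We take the diagonal matrix and the scaling from Schaback, and from Ingham the idea of discarding the frequencies where the auxiliary transform is negative. Both of the above proofs prescribe the sign of that transform on an unbounded set, and this is what calls for a special construction. Our observation is that, under (2), no sign is needed at high frequencies, because the transform of every test function decays fast enough. It suffices to make the transform negative near the origin, and for this a narrow bump minus a wide one will do.

**Theorem 3** (Schaback [9, Theorem 4]). *Let $\phi$ be conditionally positive definite of order $m\ge0$ on $\mathbb{R}^d$, with a generalized Fourier transform satisfying (2). There is a constant $C>0$, depending only on $d$ and $\beta$, such that*

$$\lambda\ge\frac{c_\infty}{C}\,q^\beta$$

*for all sets of points with $q\le1$.*

**Proof:** Take any even function $b\ge0$ in $C^\infty(\mathbb{R}^d)$ with $b(0)=1$ and $b(x)=0$ for $\|x\|\ge1$, and put

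$$\sigma(x):=2b(4x)-b(x).$$

Then $\sigma(0)=1$, and $\sigma(x)=0$ for $\|x\|\ge1$. Since $\cos1>1/2$,

$$\widehat\sigma(\omega)=\int\sigma(x)\cos(\omega^Tx)\,dx\le(2\cdot4^{-d}-\cos1)\int b(x)\,dx<0\qquad\text{for }\|\omega\|\le1.$$

Since $\sigma$ is smooth with compact support, there is a $C>0$ with $\widehat\sigma(\omega)\le C\|\omega\|^{-d-\beta}$ for $\|\omega\|>1$. For $\alpha\in V$, Fourier inversion now gives

$$\begin{aligned}
\|\alpha\|^2=\sum_{j,k}\alpha_j\alpha_k\,\sigma\Big(\frac{x_j-x_k}{q}\Big)
&=\frac{q^d}{(2\pi)^d}\int_{\mathbb{R}^d}\widehat\sigma(q\omega)\,|S(\omega)|^2d\omega\\
&\le\frac{Cq^{-\beta}}{(2\pi)^d}\int_{\|\omega\|>1/q}\|\omega\|^{-d-\beta}|S(\omega)|^2d\omega
\;\le\;\frac{Cq^{-\beta}}{c_\infty}\,\alpha^TA\alpha,
\end{aligned}$$

where the last step uses $1/q\ge1$, (2) and (3). □

Giving up positive definiteness of $\sigma$ is what allows the proof to work under (2) alone. To see this, let $\beta>0$, and let $\widehat\phi\ge0$ be continuous, zero on $[0,1/2]$, and equal to $r^{-d-\beta}$ for $r>1$. Then $\phi$ is positive definite, and Theorem 3 applies. Suppose that, as in [9], $\psi$ is a continuous positive definite radial function of compact support such that $\phi-\psi$ is conditionally positive semidefinite of some order. The proof of Lemma 2 gives $(\widehat\phi-\widehat\psi)|S|^2\ge0$ for a nonzero exponential sum $S$, and hence $0\le\widehat\psi\le\widehat\phi$. The entire function $\widehat\psi$ thus vanishes near the origin, which forces $\psi=0$, a contradiction. So no perturbation of the kind used in [9] exists for this $\phi$.

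Such functions can also be handled by Ingham's inequality on a ball away from the origin [11, Theorem 3]. The contribution of this note is therefore the proof of Theorem 3, and we claim no novelty for its statement.
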